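# Sharp Stabilization of Efficient Solutions to Semi-Infinite Set-Optimization Problems

Claude

*Autonomous unpublished manuscript*

We study semi-infinite set optimization problems on a compact set, with solid ordering cones, a continuous compact-valued objective and cone lower semicontinuous constraints. Anh, Day and Duy proved the upper convergence of efficient solutions under the Slater condition, generalized quasiconvexity and a converse property. Without these three assumptions, we show that every feasible problem can be stabilized by a continuous scalar shift of size at most $r$. The new efficient set is a finite subset of the old one, and it moves at most linearly under perturbations of size less than $r/3$. Sizes are measured by order intervals, and the lower estimates concern perturbed problems with the domination property. The constant $1/3$ is the best one valid for all spaces and cones. We deduce that upper and lower convergence hold outside a σ-porous set of shifts, whereas on a nontrivial convex set the converse property holds only for a porous set of shifts. For three criteria on an interval, the exceptional set of objectives is not Haar null.

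*Keywords:* Semi-infinite set optimization problem, efficient solution, stability radius, converse property, porosity, quasi-kernel.

*2020 Mathematics Subject Classification:* 49J53, 90C31, 90C34, 54E52.

## 1. Introduction

In set optimization, the values of a set-valued objective are compared through an order relation between sets. When the feasible set is described by infinitely many inequalities, the problem is called semi-infinite. As the data are seldom known exactly, two questions arise. Do efficient solutions of approximating problems accumulate only at efficient solutions of the given problem (upper convergence)? Can every efficient solution be reached in this way (lower convergence)?

Most known answers rest on structural assumptions. Gutiérrez et al. [10] studied convergence in the image space. Karuna and Lalitha [14] used strict quasiconvexity in the decision space, and Anh, Duy and Hien [2] replaced it by a converse property. Anh, Day and Duy [1] treated semi-infinite problems in which both the objective and the constraints are perturbed. Their main result, [1, Theorem 4.2], gives upper convergence under the Slater condition, generalized quasiconvexity of the constraints and a converse property. They obtained lower convergence of subsequences from a strong domination property and a strict quasiconvexlikeness condition. Recent contributions include the sufficient conditions of Peng et al. [16] for parametric problems and the results of Han [11] on approximate weak solutions.

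Another line of research asks how many problems are stable. For scalar problems, Deville and Revalski [8] proved that the ill-posed ones form a σ-porous set; see also the survey [13]. Yu [18] and Luo [15] showed that weakly efficient sets are stable for most vector-valued, respectively set-valued, objectives in the sense of Baire category. Xiang and Zhou [17] studied essential efficient solutions of vector problems in a similar framework. Rocca [19] obtained density and genericity results for the well-posedness of a vector problem at one efficient point.

We work with the whole efficient set in the model of [1], assuming that the ordering cones are solid. Theorem 4.2 shows that every feasible problem with a continuous compact-valued objective and cone lower semicontinuous constraints lies within distance $r$ of a problem at which efficient solutions converge linearly. The rate is prescribed, and it holds throughout a ball of radius $r/3$. No Slater, convexity or converse assumption is made. Theorem 4.4 shows that $1/3$ cannot be increased. The same construction yields upper and lower convergence outside a σ-porous set (Theorem 4.5). The problems covered by [1, Theorem 4.2] are among the stable ones, but they form only a porous set (Proposition 4.6). Theorem 4.7 shows that "σ-porous" cannot be replaced by "Haar null". To our knowledge, the stabilization theorem and its sharp constant are new even for single-valued objectives.

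In the scalar case it suffices to lower the objective near one almost minimizer, as in [8]. Here it must be lowered near many points, whose number may grow without bound as $r\to0$. These points must be mutually incomparable and must dominate all the others, in both cases with a margin proportional to $r$. We select them by the argument of Chvátal and Lovász [7] for quasi-kernels of digraphs. Sets of this type were used by Bazgan, Jamain and Vanderpooten [3] to represent Pareto fronts.

Section 2 fixes the notation and recalls the main result of [1]. Section 3 contains estimates for the constraints and the order relation, together with the construction of the shift. The convergence theorems and their sharpness are proved in Section 4.

## 2. Preliminaries

Let $X,Y,Z$ be nontrivial metric linear spaces, the metrics of $Y$ and $Z$ being translation invariant. Let $A\subset X$ be nonempty and compact, and let $T$ be a nonempty set. We write $H$ for the Hausdorff distance and $\mathcal C(A)$ for the space of continuous real functions on $A$ with the supremum norm.

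Let $C\subset Y$ and $K\subset Z$ be closed, convex, pointed and solid cones, and fix $e\in\operatorname{int}C$ and $k\in\operatorname{int}K$. In [1] the cone $C$ need not be solid; Remark 4.8 shows that the nonsolid case is degenerate. For nonempty $P,Q\subset Y$, put
$$P\preceq^u Q\iff P\subset Q-C,\qquad P\preceq^l Q\iff Q\subset P+C .$$
We fix $\alpha\in\{u,l\}$ and write $\preceq$ for $\preceq^\alpha$. All results hold for both choices. The relation $\preceq$ is reflexive, transitive and invariant under translations, and $P\preceq P+\lambda e$ for $\lambda\ge0$.

Let $\mathbb P$ be the set of pairs $p=(h,F)$, where $h:A\times T\to Z$ and $F:A\rightrightarrows Y$ has nonempty values. Each $p$ defines the problem
$$(\mathrm{SIP})_p:\qquad \operatorname{Min}F(x)\quad\text{subject to}\quad x\in M(h):=\{x\in A\mid h(x,t)\in-K\ \ \forall t\in T\},$$
whose efficient set is
$$\operatorname{Eff}(p):=\{x\in M(h)\mid y\in M(h),\ F(y)\preceq F(x)\ \Rightarrow\ F(x)\preceq F(y)\}.$$
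We say that $p$ has the *domination property* if for each $x\in M(h)$ there is $y\in\operatorname{Eff}(p)$ with $F(y)\preceq F(x)$.

A map $f$ into $Z$ is *$K$-lsc* if, for each $x_0$ and each neighborhood $V$ of $f(x_0)$, one has $f(x)\in V+K$ near $x_0$. It is *$K$-usc* if $-f$ is $K$-lsc. Let $\mathcal L_c$ be the set of continuous maps $F:A\rightrightarrows Y$ with nonempty compact values, and let
$$\mathbb P_c:=\{(h,F)\in\mathbb P\mid F\in\mathcal L_c,\ h(\cdot,t)\text{ is $K$-lsc for all }t\in T\}.$$

For $p=(h,F)$ and $q=(g,G)$, the distance used in [1] is
$$d(p,q):=\sup_{x,t}d(h(x,t),g(x,t))+\sup_xH(F(x),G(x)).$$
We also use the *order distance* $\Delta(p,q):=\max\{\Delta(h,g),\Delta(F,G)\}$, where
$$\Delta(h,g):=\inf\{\lambda>0\mid \lambda k\pm(g(x,t)-h(x,t))\in K\ \ \forall x,t\},$$
$$\Delta(F,G):=\inf\{\lambda>0\mid F(x)\preceq G(x)+\lambda e,\ G(x)\preceq F(x)+\lambda e\ \ \forall x\}.$$
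Both distances may be infinite. The order intervals $[-\lambda e,\lambda e]$ and $[-\lambda k,\lambda k]$ are neighborhoods of the origin for $\lambda>0$. Hence $d(p_n,p)\to0$ implies $\Delta(p_n,p)\to0$.

When $Y$ and $Z$ are normed, we take $\|e\|=\|k\|=1$ and choose $\kappa\in(0,1]$ with $B(e,\kappa)\subset C$ and $B(k,\kappa)\subset K$. Then
$$\kappa\,\Delta(p,q)\le d(p,q).\tag{1}$$

The *shift* of $p$ by $\varphi\in\mathcal C(A)$ is
$$p_\varphi:=(h+\varphi k,\ F+\varphi e).$$
Shifts preserve $\mathbb P_c$, and $\Delta(p,p_\varphi)\le\|\varphi\|$. In the normed case, $d(p,p_\varphi)\le2\|\varphi\|$.

**Definition 2.1.** A problem $p\in\mathbb P_c$ is *stable* if the following hold for every sequence $\{p_n\}\subset\mathbb P$ with $\Delta(p_n,p)\to0$, and so in particular whenever $d(p_n,p)\to0$.

(U) Every sequence $x_n\in\operatorname{Eff}(p_n)$ has a subsequence converging to a point of $\operatorname{Eff}(p)$.

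(L) If all $p_n$ have the domination property, then every $x\in\operatorname{Eff}(p)$ is the limit of a sequence $x_n\in\operatorname{Eff}(p_n)$, defined for large $n$.

The domination property is automatic in $\mathbb P_c$; see Lemma 3.3.

**Definition 2.2.** [1, Definition 2.2] The map $F$ has the *converse property* if the following holds whenever $x\ne y$ and $F(y)\preceq F(x)$. For all $x_n\to x$, $y_n\to y$ and $F_n$ with $\sup_{z\in A}H(F_n(z),F(z))\to0$, one has $F_n(y_n)\preceq F_n(x_n)$ for some $n$.

The remaining assumptions of [1] are as follows.

(H) The set $A$ is convex, $T$ is a compact metric space, and each $h(x,\cdot)$ is $K$-usc. There is $\hat x\in A$ with $h(\hat x,t)\in-\operatorname{int}K$ for all $t$ (Slater condition). If $h(x,t)\in-K$, $h(y,t)\in-\operatorname{int}K$ and $0<\lambda<1$, then $h(\lambda x+(1-\lambda)y,t)\in-\operatorname{int}K$ (generalized quasiconvexity).

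Theorem 4.2 of [1] states that (U) holds for $d$-convergent sequences if $p\in\mathbb P_c$ satisfies (H) and $F$ has the converse property.

**Definition 2.3.** (cf. [8]) A subset $E$ of a pseudometric space is *porous* if there is $c>0$ such that every open ball of radius $R>0$ contains an open ball of radius $cR$ disjoint from $E$. A countable union of porous sets is *σ-porous*.

A σ-porous set is of the first Baire category.

We finally recall the Gerstewitz function $\xi_e(z):=\min\{\lambda\mid z\in\lambda e-C\}$; see [9, Section 2.3]. It is finite, continuous, sublinear and $C$-monotone, and it is negative exactly on $-\operatorname{int}C$. Moreover, $\xi_e(z+\lambda e)=\xi_e(z)+\lambda$, and $\xi_e(z)\le\lambda$ if and only if $z\in\lambda e-C$. The function $\xi_k$ on $Z$ is defined in the same way.

## 3. Stability of the constraints and of the order relation

For $F\in\mathcal L_c$ and $x,y\in A$, put
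$$\rho_F(y,x):=\inf\{\lambda\in\mathbb R\mid F(y)\preceq F(x)+\lambda e\}.$$
This is the scalarization of Hernández and Rodríguez-Marín [12]; see also [11]. We begin with its standard properties.

**Lemma 3.1.** *Let $F\in\mathcal L_c$.*

(a) *$\rho_F$ is finite and continuous, and $\rho_F(y,x)\le\lambda$ if and only if $F(y)\preceq F(x)+\lambda e$.*

(b) *$\rho_F(x,x)=0$ and $\rho_F(z,x)\le\rho_F(z,y)+\rho_F(y,x)$.*

(c) *$\rho_{F+\varphi e}(y,x)=\rho_F(y,x)+\varphi(y)-\varphi(x)$ for $\varphi\in\mathcal C(A)$.*

(d) *There is a continuous nondecreasing $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$ and $\rho_F(y,x)\le\omega(d(x,y))$.*

**Proof.** Since the values are compact, $F(y)\preceq F(x)+\lambda e$ holds exactly when $\lambda$ is at least
$$\max_{a\in F(y)}\min_{b\in F(x)}\xi_e(a-b)\quad(\alpha=u),\qquad \max_{b\in F(x)}\min_{a\in F(y)}\xi_e(a-b)\quad(\alpha=l).$$
This and Berge's maximum theorem give (a).

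Reflexivity gives $\rho_F(x,x)\le0$. For the opposite inequality, use $\xi_e(a-b)\ge\xi_e(a)-\xi_e(b)$, with $a$ maximizing $\xi_e$ on $F(x)$ if $\alpha=u$, and with $b$ minimizing it if $\alpha=l$. The triangle inequality and (c) follow from transitivity and translation invariance.

The function $\omega_0(\lambda):=\max\{\rho_F(y,x)\mid d(x,y)\le\lambda\}$ is nonnegative, bounded and nondecreasing. By uniform continuity it tends to $0$ as $\lambda\to0$. Thus $\omega(\lambda):=\int_1^2\omega_0(\lambda\mu)\,d\mu$ satisfies (d). □

**Lemma 3.2.** *Let $F\in\mathcal L_c$, and let $G:A\rightrightarrows Y$ have nonempty values and satisfy $\Delta(F,G)\le\delta<\infty$.*

(a) *If $G(y)\preceq G(x)$, then $\rho_F(y,x)\le2\delta$.*

(b) *If $x\in\operatorname{Eff}(g,G)$ and $y\in M(g)$, then $\rho_F(y,x)\ge-2\delta$.*

(c) *If $G\in\mathcal L_c$, then $|\rho_G-\rho_F|\le2\delta$.*

**Proof.** Let $\delta'>\delta$. By transitivity, $G(y)\preceq G(x)+\lambda e$ implies $F(y)\preceq F(x)+(\lambda+2\delta')e$, and the same holds with $F$ and $G$ exchanged. This proves (a) and (c).

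Suppose that $\rho_F(y,x)<-2\delta$. The same implication gives $G(y)\preceq G(x)$. On the other hand, $\rho_F(x,y)\ge-\rho_F(y,x)>2\delta$, so $G(x)\not\preceq G(y)$ by (a). This proves (b). □

For the constraints, put
$$\gamma_h(x):=\sup_{t\in T}\xi_k(h(x,t)),\qquad M^\circ(h):=\{x\in A\mid\gamma_h(x)<0\}.$$
The properties of $\xi_k$ give
$$M(h)=\{x\mid\gamma_h(x)\le0\},\qquad\gamma_{h+\varphi k}=\gamma_h+\varphi,\qquad\gamma_g\le\gamma_h+\Delta(h,g).\tag{2}$$
We call $h$ *regular* if $M(h)=\operatorname{cl}M^\circ(h)$.

**Lemma 3.3.** *Let $p=(h,F)\in\mathbb P_c$. Then $\gamma_h$ is lower semicontinuous, $M(h)$ is compact, and $p$ has the domination property. If* (H) *holds, then $h$ is regular.*

**Proof.** As $\xi_k$ is continuous and monotone, each function $\xi_k(h(\cdot,t))$ is lower semicontinuous, and so is their supremum. Hence $M(h)$ is compact.

For $x\in M(h)$, the set $\{y\in M(h)\mid\rho_F(y,x)\le0\}$ is nonempty and compact. By the finite intersection property, every chain in $M(h)$ has a lower bound. Zorn's lemma gives the domination property.

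Assume (H), and let $x\in M(h)$ and $x_\lambda=\lambda x+(1-\lambda)\hat x$ with $0<\lambda<1$. The function $\xi_k(h(x_\lambda,\cdot))$ is negative and upper semicontinuous on the compact space $T$. Thus $x_\lambda\in M^\circ(h)$, and $x_\lambda\to x$ as $\lambda\to1$. □

The next lemma adapts the argument of [7] to a compact space.

**Lemma 3.4.** *Let $F\in\mathcal L_c$, $\emptyset\ne D\subset A$ and $\tau>0$. There is a nonempty finite set $S\subset D$ such that*

(a) *$\rho_F(s,s')\ge\tau$ for all distinct $s,s'\in S$;*

(b) *for each $x\in\operatorname{cl}D$ there is $s\in S$ with $\rho_F(s,x)<2\tau$.*

**Proof.** Choose $v_1,v_2,\dots\in D$ successively, for as long as possible, so that $\rho_F(v_i,v_j)\ge\tau$ whenever $i<j$. Then $\omega(d(v_i,v_j))\ge\tau$, so the points are uniformly separated. By compactness the process stops at some $v_n$. Hence $\min_i\rho_F(v_i,x)<\tau$ on $D$, and $\min_i\rho_F(v_i,x)\le\tau$ on $\operatorname{cl}D$.

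Now examine $v_n,v_{n-1},\dots,v_1$ in this order. Keep $v_i$ unless $\rho_F(v_j,v_i)<\tau$ for some $v_j$ that has already been kept. Let $S$ be the set of kept points.

If $v_i,v_j\in S$ and $i<j$, then $\rho_F(v_i,v_j)\ge\tau$ by the first step and $\rho_F(v_j,v_i)\ge\tau$ by the second. This is (a). For each $i$ there is $s\in S$ with $\rho_F(s,v_i)<\tau$, where $s=v_i$ if $v_i$ was kept. The triangle inequality gives (b). □

We can now construct the shift. Let $F\in\mathcal L_c$, $\emptyset\ne D\subset A$ and $r,L>0$. Take $S$ from Lemma 3.4 with $\tau=2r/3$, and define
$$\varphi(x):=\min\Big\{r,\ -r+\omega(d(x,S))+\frac2L\,d(x,S)\Big\},\tag{3}$$
$$U:=\{x\in A\mid\varphi(x)<r\}\cup\Big\{x\in A\ \Big|\ \min_{s\in S}\rho_F(s,x)<\frac{4r}3\Big\}.$$
Then $\varphi\in\mathcal C(A)$, $\|\varphi\|\le r$, $\varphi=-r$ on $S$, and $\operatorname{cl}D\subset U$. Write $\rho':=\rho_{F+\varphi e}$, and note that $\rho'=\rho_F$ on $S\times S$. For each $x\in A$ fix a nearest point $s_x\in S$. Finally, put
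$$N_\delta:=\{x\in U\mid\rho'(s,x)\ge-2\delta\ \ \forall s\in S\}.$$

**Lemma 3.5.** *Let $0\le\delta<r/3$ and $x\in N_\delta$.*

(a) *$d(x,s_x)\le L\delta$.*

(b) *If $s\in S$ and $\rho'(x,s)\le2\delta$, then $s=s_x$.*

(c) *Suppose that $\delta\le r/7$ and $\omega(Lr)<r/21$. If $y\in N_\delta$ and $\rho'(y,x)\le2\delta$, then $s_y=s_x$.*

**Proof.** If $\varphi(x)=r$, then, as $x\in U$, some $s\in S$ satisfies
$$\rho'(s,x)<\frac{4r}3-2r<-2\delta.$$
This contradicts $x\in N_\delta$. Hence $\varphi(x)+r=\omega(a)+2a/L$, where $a=d(x,s_x)$. By Lemma 3.1(c) and (d),
$$\rho'(s_x,x)\le-\frac{2a}L\le0,\qquad\rho'(x,s_x)\le2\omega(a)+\frac{2a}L.\tag{4}$$
Since $\rho'(s_x,x)\ge-2\delta$, we obtain (a).

In case (b),
$$\rho_F(s_x,s)\le\rho'(s_x,x)+\rho'(x,s)\le2\delta<\frac{2r}3.$$
In case (c), we apply (4) to both $y$ and $x$ and use (a):
$$\rho_F(s_y,s_x)\le\rho'(s_y,y)+\rho'(y,x)+\rho'(x,s_x)\le4\delta+2\omega(L\delta)<\frac{4r}7+\frac{2r}{21}=\frac{2r}3 .$$
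In both cases the conclusion follows from Lemma 3.4(a). □

## 4. Convergence of efficient solutions without the converse property

We first isolate the passage to the limit, which follows the pattern of [1, Theorems 4.2 and 4.5]. For $p=(h,F)\in\mathbb P_c$, put
$$W(p):=\{x\in M(h)\mid\rho_F(y,x)\ge0\ \ \forall y\in M^\circ(h)\}.$$
By Lemma 3.2(b), $\operatorname{Eff}(p)\subset W(p)$.

**Proposition 4.1.** *Let $p=(h,F)\in\mathbb P_c$. Suppose that $W(p)\subset\operatorname{cl}M^\circ(h)$, and that $x\in W(p)$, $y\in M(h)$ and $F(y)\preceq F(x)$ imply $y=x$. Then $p$ is stable.*

**Proof.** The second assumption gives $W(p)=\operatorname{Eff}(p)$. Let $p_n=(h_n,F_n)$ and $\delta_n:=\Delta(p_n,p)\to0$. If $x_n\in M(h_n)$, then $\gamma_h(x_n)\le\delta_n$, so all cluster points of $\{x_n\}$ lie in $M(h)$. By (2), each $y\in M^\circ(h)$ lies in $M(h_n)$ for large $n$.

Let $x_n\in\operatorname{Eff}(p_n)$. For $y\in M^\circ(h)$ and large $n$, Lemma 3.2(b) gives $\rho_F(y,x_n)\ge-2\delta_n$. Hence every cluster point of $\{x_n\}$ lies in $W(p)$. Since $A$ is compact, (U) follows.

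Now let $x\in\operatorname{Eff}(p)$, and let the $p_n$ have the domination property. Since $x\in\operatorname{cl}M^\circ(h)$, we have $d(x,M(h_n))\to0$. For large $n$, choose $y_n\in M(h_n)$ with $y_n\to x$, and then $x_n\in\operatorname{Eff}(p_n)$ with $F_n(x_n)\preceq F_n(y_n)$. By Lemma 3.2(a), $\rho_F(x_n,y_n)\le2\delta_n$. Every cluster point $z$ of $\{x_n\}$ is thus feasible and satisfies $F(z)\preceq F(x)$. So $z=x$, and $x_n\to x$. □

We come to the main result.

**Theorem 4.2.** *Let $p=(h,F)\in\mathbb P_c$ with $M(h)\ne\emptyset$, and let $r,L>0$. There are a nonempty finite set $S\subset\operatorname{Eff}(p)$ and $\varphi\in\mathcal C(A)$ with $\|\varphi\|\le r$ such that the following hold.*

(a) *$\operatorname{Eff}(p_\varphi)=S$, and for each $x\in M(h)$ there is $s\in S$ with $F(s)\preceq F(x)+\frac{4r}3e$.*

(b) *If $q\in\mathbb P$ and $\Delta(p_\varphi,q)<r/3$, then*
$$d(x,S)\le L\,\Delta(p_\varphi,q)\qquad\forall x\in\operatorname{Eff}(q).$$

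(c) *If moreover $q$ has the domination property, in particular if $q\in\mathbb P_c$, then $\operatorname{Eff}(q)\neq\emptyset$ and*
$$H(\operatorname{Eff}(q),S)\le L\,\Delta(p_\varphi,q).$$

*In particular, $p_\varphi$ is stable.*

**Proof.** By Lemma 3.3, the set $D:=\operatorname{Eff}(p)$ is nonempty. Construct $S$, $\varphi$ and $U$ from $D$ as in Section 3. For $x\in M(h)$ there is $v\in D$ with $\rho_F(v,x)\le0$, and hence $s\in S$ with $\rho_F(s,x)<4r/3$. This proves the second part of (a) and shows that $M(h)\subset U$.

Let $q=(g,G)$ and $\delta:=\Delta(p_\varphi,q)<r/3$. For $s\in S$, (2) gives
$$\gamma_g(s)\le\gamma_h(s)-r+\delta<0.$$
If $x\in M(g)$ and $\varphi(x)=r$, then $\gamma_h(x)\le\delta-r<0$, so $x\in M(h)\subset U$. Points with $\varphi(x)<r$ lie in $U$ by definition. Therefore
$$S\subset M^\circ(g)\quad\text{and}\quad M(g)\subset U.\tag{5}$$
By (5) and Lemma 3.2(b), applied to $F+\varphi e$, we have $\operatorname{Eff}(q)\subset N_\delta$. Lemma 3.5(a) now gives (b).

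Let $q$ have the domination property, and let $s\in S$. By (5), there is $x\in\operatorname{Eff}(q)$ with $G(x)\preceq G(s)$. Then $x\in N_\delta$, and $\rho'(x,s)\le2\delta$ by Lemma 3.2(a). Lemma 3.5 gives $s=s_x$ and $d(x,s)\le L\delta$. Together with (b), this proves (c). Taking $q=p_\varphi$ gives $\operatorname{Eff}(p_\varphi)=S$. □

When $Y$ and $Z$ are normed, (1) turns these estimates into estimates with rate $L/\kappa$ on the ball $d(p_\varphi,q)<\kappa r/3$.

**Example 4.3.** Let $A=[0,1]$, $Y=\mathbb R^2$, $C=\mathbb R^2_+$, $e=(1,1)$, $Z=\mathbb R$, $K=\mathbb R_+$ and $k=1$. Let $h\equiv0$ and $F(x)=(x,0)+[0,1]^2$. Then $\rho_F(y,x)=\max\{y-x,0\}$ and $\operatorname{Eff}(p)=\{0\}$. The Slater condition fails. So does (U), because the point $1$ is efficient for each objective $F(x)+\frac1n(1-x)e$.

Here we may take $S=\{0\}$ and $\omega(\lambda)=\lambda$, so that $\varphi(x)=\min\{r,-r+(1+2/L)x\}$. By Theorem 4.2, $p_\varphi$ is stable. If $r\le1/2$, then $\varphi$ is constant near $1$, and $\rho_{F+\varphi e}(y,1)=0$ for $y$ near $1$. By the proof of Proposition 4.6 below, $F+\varphi e$ does not have the converse property. Thus [1, Theorem 4.2] does not apply to $p_\varphi$.

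The radius $r/3$ is optimal, even if the shift may be replaced by an arbitrary perturbation in $\mathbb P_c$ of the same norm.

**Theorem 4.4.** *For every $c>1/3$ there is a problem $p=(h,F)\in\mathbb P_c$, with $A$ an interval, $Z=\mathbb R$, $Y$ a finite-dimensional normed space and $\kappa=1$, that has the following property. For each $p'=(h',F')\in\mathbb P_c$ with $|h'-h|\le1$ and $\sup_xH(F'(x),F(x))\le1$, there is $\psi\in\mathcal C(A)$ such that*
$$\|\psi\|<\min\{c,1\}\qquad\text{and}\qquad H\big(\operatorname{Eff}(p'_\psi),\operatorname{Eff}(p')\big)\ge\tfrac12 .$$
*Hence Theorem* 4.2*, with $r=1$ and $L=1/2$, fails if $r/3$ is replaced by $cr$.*

**Proof.** Choose an integer $n$ such that $\beta:=\frac13+\frac2n<\min\{c,1\}$. Let $A=[1,n]$, $K=\mathbb R_+$, $k=1$ and $h\equiv-3$. Let $Y=\mathbb R^n$, $C=\mathbb R^n_+$ and $e=(1,\dots,1)$, with the norm
$$\|z\|:=\|z\|_\infty+n\big(\max_jz_j-\min_jz_j\big).$$
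Then $\|e\|=1$, and we may take $\kappa=1$. All problems below have feasible set $A$.

For $1\le i,j\le n$, put $m(i,j):=\frac4{3n}\big((j-i)\bmod n\big)$. This function satisfies the triangle inequality, and $m(i,j)+m(j,i)=4/3$ for $i\ne j$. Define $F(x):=\{f(x)\}$ by
$$f_j(x):=\min_i\big(m(i,j)+24|x-i|\big),$$
and let $I_i:=\{x\in A\mid|x-i|\le1/4\}$. On $I_i$ the minimum is attained at the index $i$. Hence
$$\rho_F(x,y)=m(i,j)+24|x-i|-24|y-j|\qquad(x\in I_i,\ y\in I_j).$$
For $y\notin\bigcup_iI_i$ we have $\rho_F(1,y)\le\frac43-6<-4$.

Let $p'$ be as in the statement, let $\|\psi\|\le\beta$, and put $G=F'+\psi e$. Since $\Delta(F,G)\le2$, Lemma 3.2(b) shows that $\operatorname{Eff}(p'_\psi)\subset\bigcup_iI_i$.

Each $w\in F'(x)-f(x)$ satisfies $|w_1|\le1$ and $|w_j-w_1|\le1/n$ for all $j$. Let $\theta(x)$ be the minimum of $w_1$ over this set if $\alpha=l$, and the maximum if $\alpha=u$. Then $\theta$ is continuous, $|\theta|\le1$, and $\Delta(F',F+\theta e)\le1/n$.

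Put $a(x):=24|x-i|+\theta(x)$ on $I_i$. Let $x_i$ minimize $a$ on $I_i$, so that $a_i:=a(x_i)\in[-1,1]$. By Lemmas 3.1(c) and 3.2(c),
$$\Big|\rho_G(x,y)-\big(m(i,j)+a(x)-a(y)+\psi(x)-\psi(y)\big)\Big|\le\frac2n\qquad(x\in I_i,\ y\in I_j).\tag{6}$$

Suppose that $H(\operatorname{Eff}(p'_\psi),\operatorname{Eff}(p'))<1/2$ whenever $\|\psi\|\le\beta$. The intervals $I_i$ are at least $1/2$ apart. Therefore the nonempty set
$$J:=\{i\mid\operatorname{Eff}(p'_\psi)\cap I_i\ne\emptyset\}$$
does not depend on $\psi$.

Assume first that $J$ contains two indices $i\ne j$. Take $\psi=-\beta$ on $I_i$ and $\psi=\beta$ on $I_j$, and let $y\in I_j\cap\operatorname{Eff}(p'_\psi)$. By (6),
$$0\le\rho_G(x_i,y)\le m(i,j)+a_i-a_j-2\beta+\frac2n .$$
Exchanging $i$ and $j$ and adding the two inequalities gives $\beta\le\frac13+\frac1n$, which is false.

Thus $J=\{i\}$ for some $i$. Choose $j$ with $m(i,j)=\frac43(1-\frac1n)$, and take $\psi=\beta$ on $I_i$ and $\psi=-\beta$ on $I_j$. By the domination property, there is $x\in I_i$ with $G(x)\preceq G(x_j)$. By (6),
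$$0\ge\rho_G(x,x_j)\ge\frac43\Big(1-\frac1n\Big)-2+2\beta-\frac2n .$$
This gives $\beta\le\frac13+\frac5{3n}$, which is false as well. □

The radius in Theorem 4.2 is a fixed fraction of the size of the shift. This leads to porosity.

**Theorem 4.5.** *Let $p=(h,F)\in\mathbb P_c$.*

(a) *The set of $\varphi\in\mathcal C(A)$ for which $p_\varphi$ is not stable is σ-porous in $\mathcal C(A)$. Consequently, the stable problems are dense in $(\mathbb P_c,d)$.*

(b) *If $h$ is regular, in particular if* (H) *holds, then the set of $\varphi$ for which $(h,F+\varphi e)$ is not stable is σ-porous in $\mathcal C(A)$.*

(c) *Let $Y$ and $Z$ be normed, and let $\mathcal Q\subset\mathbb P_c$ be closed under shifts, for instance $\mathcal Q=\mathbb P_c$. Then the problems in $\mathcal Q$ that are not stable form a σ-porous subset of $(\mathcal Q,d)$.*

**Proof.** For $\varepsilon>0$, let $\mathcal G_\varepsilon$ be the set of $q=(g,G)\in\mathbb P_c$ such that every $x\in W(q)$ satisfies
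$$d(x,M^\circ(g))\le\varepsilon,\qquad\text{and}\qquad d(x,y)\le\varepsilon\ \text{ for all }y\in M(g)\text{ with }G(y)\preceq G(x).$$
By Proposition 4.1, all problems in $\bigcap_n\mathcal G_{1/n}$ are stable.

*Claim.* For all $p=(h,F)\in\mathbb P_c$ and $r,\varepsilon>0$ there is $\varphi\in\mathcal C(A)$ with $\|\varphi\|\le r$ such that
$$q\in\mathbb P_c,\quad\Delta(p_\varphi,q)<r/7\quad\Longrightarrow\quad q\in\mathcal G_\varepsilon .$$

If $M(h)=\emptyset$, take $\varphi\equiv r$. Then (2) gives $M(g)=\emptyset$, and there is nothing to check.

Otherwise choose $L$ with $2Lr\le\varepsilon$ and $\omega(Lr)<r/21$. Take $S$ and $\varphi$ as in the proof of Theorem 4.2, and put $\delta=\Delta(p_\varphi,q)$. By (5) and Lemma 3.2(c), $W(q)\subset N_\delta$. For $x\in W(q)$, Lemma 3.5(a) gives
$$d(x,M^\circ(g))\le d(x,S)\le\varepsilon.$$
Let also $y\in M(g)$ and $G(y)\preceq G(x)$. For $z\in M^\circ(g)$ we have $\rho_G(z,y)\ge\rho_G(z,x)\ge0$, so $y\in W(q)\subset N_\delta$. Moreover, $\rho'(y,x)\le2\delta$. By Lemma 3.5(c), $s_x=s_y$, and hence $d(x,y)\le2L\delta\le\varepsilon$. The claim is proved.

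(a) Given $\psi\in\mathcal C(A)$ and $R>0$, apply the claim to $p_\psi$ with $r=7R/8$. The ball $B(\psi+\varphi,R/8)$ lies in $B(\psi,R)$, and $p_\chi\in\mathcal G_\varepsilon$ for all $\chi$ in it. Thus $\{\chi\mid p_\chi\notin\mathcal G_\varepsilon\}$ is porous. Taking $\varepsilon=1/n$ gives the first assertion. By Baire's theorem there are $\varphi_n\to0$ with $p_{\varphi_n}$ stable, and then $d(p_{\varphi_n},p)\to0$.

(b) We may assume that $M(h)\ne\emptyset$. Construct $S$ and $\varphi$ from $D=M^\circ(h)$, with $L$ as above. Since $M(h)=\operatorname{cl}D\subset U$, the inclusions (5) hold for $g=h$. The proof of the claim used the constraints only through (5). Hence $(h,G)\in\mathcal G_\varepsilon$ whenever $G\in\mathcal L_c$ and $\Delta(F+\varphi e,G)<r/7$. Applying this to each objective $F+\psi e$, we conclude as in (a).

(c) Given $p\in\mathcal Q$ and $R>0$, apply the claim with $r=7R/15$. Then $p_\varphi\in\mathcal Q$ and $d(p,p_\varphi)\le14R/15$. By (1), the ball of $\mathcal Q$ with center $p_\varphi$ and radius $\kappa R/15$ lies in $B(p,R)\cap\mathcal G_\varepsilon$. So $\mathcal Q\setminus\mathcal G_\varepsilon$ is porous. □

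We next compare this with the scope of [1, Theorem 4.2].

**Proposition 4.6.** *Let $p=(h,F)\in\mathbb P_c$.*

(a) *If $h$ is regular and $F$ has the converse property, then $p$ is stable.*

(b) *If $A$ is convex and has more than one point, then the set of $\varphi$ for which $F+\varphi e$ has the converse property is porous in $\mathcal C(A)$.*

**Proof.** We first show that the converse property of a map $G\in\mathcal L_c$ implies
$$\rho_G(y,x)\ne0\qquad\text{for all }x\ne y.\tag{7}$$
Suppose that $x\neq y$ and $\rho_G(y,x)=0$. Then $G(y)\preceq G(x)$. However, $G_n:=G+\frac1nd(\cdot,x)e$ satisfies $\rho_{G_n}(y,x)>0$ for every $n$. So the converse property fails along the constant sequences $x_n=x$ and $y_n=y$.

(a) By regularity, $W(p)\subset\operatorname{cl}M^\circ(h)$, and $\rho_F(y,x)\ge0$ for all $x\in W(p)$ and $y\in M(h)$. By (7), the inequality is strict for $y\ne x$. Proposition 4.1 applies.

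(b) Let $\psi\in\mathcal C(A)$ and $r>0$. Choose a nondegenerate segment $[a,b]\subset A$ such that $|\rho_{F+\psi e}|<r/3$ on $[a,b]\times[a,b]$, and let $v$ be its midpoint. Take $\varphi\in\mathcal C(A)$ with
$$\|\varphi\|\le r,\qquad\varphi(a)=-r,\qquad\varphi(v)=r,\qquad\varphi(b)=0.$$
If $\|\chi-\psi-\varphi\|<r/3$ and $G=F+\chi e$, then $\rho_G(a,b)<0<\rho_G(v,b)$. So $\rho_G(y,b)=0$ for some $y\in[a,v]$, and (7) fails. Since $B(\psi+\varphi,r/3)\subset B(\psi,4r/3)$, the set is porous with $c=1/4$. □

For solid $C$, part (a) and Lemma 3.3 recover [1, Theorem 4.2] and add the conclusion (L). Now fix constraints satisfying (H) on a set $A$ with more than one point. Among the objectives $F+\varphi e$, that theorem covers only a porous set of $\varphi$, while Theorem 4.5(b) covers all $\varphi$ outside a σ-porous set. Property (L) also gives convergence of the whole sequence to the prescribed solution, with no use of the strict quasiconvexlikeness assumed in [1, Corollary 4.9].

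The exceptional set need not be small in the sense of measure. Recall that a subset of a separable Banach space is *Haar null* [6] if it lies in a Borel set all of whose translates are null for one Borel probability measure. Such measures are tight [4], so a set containing a translate of every compact set is not Haar null. The construction below uses a Cantor set whose pieces have overlapping projections, an idea familiar from the blenders of Bonatti and Díaz [5].

**Theorem 4.7.** *Let $A=[0,1]$, $Y=\mathbb R^3$, $C=\mathbb R^3_+$ and $M(h)=A$. For every compact set $\mathcal K\subset\mathcal C(A,\mathbb R^3)$ there is $f\in\mathcal C(A,\mathbb R^3)$ such that* (U) *fails at $(h,f+w)$ for every $w\in\mathcal K$. In particular, the objectives for which* (U) *fails do not form a Haar null subset of $\mathcal C(A,\mathbb R^3)$.*

**Proof.** We use the maximum norm and $e=(1,1,1)$. By the Arzelà–Ascoli theorem, the maps in $\mathcal K$ have a common bound $R\ge1$ and a common continuous modulus of continuity $\omega_1$. Choose $\ell_i>0$, $i\ge0$, such that
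$$\ell_0\le\tfrac14,\qquad\ell_{i+1}\le\ell_i/4,\qquad\omega_1(3\ell_i)\le4^{-i-1}.$$
For a sequence $\sigma=(\sigma_i)_{i\ge0}$ with entries in $\{-1,0,1\}$, put
$$x_\sigma:=\frac12+\sum_i\sigma_i\ell_i,\qquad a(\sigma):=2R\sum_i\sigma_i2^{-i},\qquad b(\sigma):=\sum_i\sigma_i4^{-i}.$$
If $\sigma$ and $\sigma'$ first differ at the index $i$, then for $w\in\mathcal K$,
$$\frac{\ell_i}3\le|x_\sigma-x_{\sigma'}|\le3\ell_i,\qquad\|w(x_\sigma)-w(x_{\sigma'})\|\le\frac{4^{-i}}4<\frac{4^{-i}}3\le|b(\sigma)-b(\sigma')|.\tag{8}$$
Thus $\sigma\mapsto x_\sigma$ is a homeomorphism onto a compact subset of $[1/6,5/6]$. Let $P$ consist of this subset and the point $0$. Define
$$\tilde f(x_\sigma):=(a(\sigma),b(\sigma),-b(\sigma)),\qquad\tilde f(0):=(0,-2R-2,-2R-2).$$
Extend $\tilde f$ continuously to $A$, let $\omega_2$ be its modulus of continuity, and set
$$f(x):=\tilde f(x)+(\omega_1+\omega_2)(d(x,P))\,e .$$

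Fix $w\in\mathcal K$ and write $v=f+w$. If $z\in P$ is nearest to $x\in A$, then $v(z)\le v(x)$ coordinatewise. By (8), for $\sigma\ne\sigma'$ the last two coordinates of $v(x_\sigma)-v(x_{\sigma'})$ are nonzero and have opposite signs.

We now find $\sigma$ with $v_1(x_\sigma)=v_1(0)$. Write
$$\sigma^i=(\sigma_0,\dots,\sigma_{i-1},0,0,\dots),\qquad\eta_i=v_1(x_{\sigma^i})-v_1(0).$$
We choose the entries successively so that $|\eta_i|\le3R\,2^{-i}$. This holds for $i=0$, since $|\eta_0|\le2R$. If it holds for $i$, some $\sigma_i\in\{-1,0,1\}$ satisfies $|\eta_i+2R\sigma_i2^{-i}|\le R\,2^{-i}$. Then (8) gives
$$|\eta_{i+1}|\le R\,2^{-i}+4^{-i-1}\le3R\,2^{-i-1}.$$
By continuity, the point $x^*:=x_\sigma$ satisfies $v_1(x^*)=v_1(0)$.

Since $|b(\sigma)|\le4/3$, the last two coordinates of $v(0)$ are strictly smaller than those of $v(x^*)$. So $x^*$ is not efficient for $v$.

On the other hand, no point of $P$ has a value strictly smaller than $v(x^*)$ in all three coordinates. The same is then true of every point of $A$, that is, $\rho_v(x,x^*)\ge0$ on $A$. For $v^n:=v+\frac1n|\cdot-x^*|\,e$ we get $\rho_{v^n}(x,x^*)>0$ whenever $x\ne x^*$. Thus $x^*\in\operatorname{Eff}(h,v^n)$ for all $n$, while $v^n\to v$ uniformly. Hence (U) fails. □

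In particular, the shifts in Theorem 4.2 cannot be taken from a compact family fixed in advance, such as a ball of Lipschitz or Hölder functions.

**Remark 4.8.** Suppose that $\operatorname{int}C=\emptyset$ and $p=(h,F)\in\mathbb P_c$. Then the conclusion of [1, Theorem 4.2] can hold only if every feasible point is efficient.

To see this, let $x_0\in M(h)$, and let $E_n$ be a finite set such that the open balls of radius $1/n$ around its points cover the compact set $F(A)$. For $y\ne x_0$, put
$$F_n(y):=\{z\in E_n\mid d(z,F(y))<1/n\}.$$
The set $E_n+C$ is nowhere dense. So there is a finite set $F_n(x_0)$, disjoint from it, with $H(F_n(x_0),F(x_0))\le1/n$. Then $(h,F_n)\to p$ in the distance $d$, and no $y\ne x_0$ satisfies $F_n(y)\preceq F_n(x_0)$. Hence $x_0\in\operatorname{Eff}(h,F_n)$ for all $n$, and upper convergence forces $x_0\in\operatorname{Eff}(p)$.

## 5. Conclusions

We have considered semi-infinite set optimization problems on a compact set, with solid cones, continuous compact-valued objectives and cone lower semicontinuous constraints. Each feasible problem can be stabilized by a scalar shift of size $r$, with a linear estimate on a ball of radius $r/3$ in the order distance. No larger constant works for all spaces and cones. Outside a σ-porous set of shifts, the convergence properties (U) and (L) hold without the Slater condition, quasiconvexity or the converse property. These results depend on the freedom to use arbitrary continuous shifts. They make no genericity claim within classes of smooth or convex objectives, and Theorem 4.7 shows that no compact family of shifts suffices in general.
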